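# The Exact Price of Adapting to a Smooth Symmetric Density, and Minimum-Entropy Estimators of Location That Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract**

The centre of an unknown symmetric density $f$ can be estimated from $n$ independent observations with the same first-order accuracy as if $f$ were known. We determine the next term of the mean squared error. We assume uniform bounds on the derivative of the score $-f'/f$, on the Hölder constant of this derivative, and on a moment of $f$ of some positive order. The Fisher information lost in estimating the centre then coincides with the quadratic risk of estimating the score: any bound achievable for one, as a function of $f$, is achievable for the other, up to a factor $1+\delta$ and a term $O(1/(\delta n))$. The bound for location is achieved by minimizing an entropy estimate of the symmetrized residuals. This estimate uses a finite mixture instead of kernel smoothing, with weights obtained from a fixed-point theorem. As an application we find the exact second-order minimax constant for Sobolev perturbations, of integer order at least three, of a smooth density on a bounded interval. The lower bound rests on a finite-sample sharpening of the Cramér–Rao inequality, valid for every symmetric density with finite Fisher information.

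**Keywords:** adaptive estimation, entropy, Fisher information, score estimation, second-order efficiency, semi-parametric models

## 1 Adaptive estimation of location beyond first order: problem statement

Consider the observations

$$Y_i=\bar\theta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\bar\theta$ belongs to a compact interval $\Theta$ of length $L>0$ and the errors are i.i.d. with an unknown density $f$, symmetric about zero. We write $\psi_f=-f'/f$ for the score and $I(f)=\int\psi_f^2f$ for the Fisher information. For $x\in\mathbb R^n$ we put $|x|=(|x_1|,\dots,|x_n|)$, and $\mathbf 1=(1,\dots,1)$.

Stein [20] observed that ignorance of $f$ should cost nothing to first order. Estimators with asymptotic variance $1/I(f)$, called adaptive, were constructed in [3, 21, 4]. First-order theory cannot rank these estimators, and it does not say how much must be paid for not knowing $f$. To address both questions we define the *information loss* of an estimator $T=T(Y_1,\dots,Y_n)$ by

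$$D_n(T,f)=I(f)^2\Big[\,n\sup_{\theta\in\Theta}\mathrm E_{\theta,f}(T-\theta)^2-\frac1{I(f)}\Big]. \tag{2}$$

If the mean squared error is $1/[n(I(f)-\Delta)]$ with $\Delta$ small, then $D_n\approx\Delta$.

We compare (2) with the risk in a second problem, in which the centre is known. A *score estimator* is a function $\hat\psi(\cdot\,;\varepsilon_1,\dots,\varepsilon_{n-1})$, and its risk is

$$R_n(\hat\psi,f)=\mathrm E_f\int(\hat\psi-\psi_f)^2f=\mathrm E_f\big[\hat\psi(\varepsilon)-\psi_f(\varepsilon_n)\big]^2, \tag{3}$$

where $\hat\psi(\varepsilon)$ stands for $\hat\psi(\varepsilon_n;\varepsilon_1,\dots,\varepsilon_{n-1})$. Our main result is that, under the regularity conditions of section 3.1, the two problems have the same achievable risks. The agreement includes the leading constant as soon as the risks are of larger order than $1/n$.

Our starting point is the report of Wolsztynski, Thierry and Pronzato [23]. As a direct alternative to the two-step estimators of Stone and Bickel, they minimize a kernel estimate of the entropy of the symmetrized residuals, and they prove consistency. They leave adaptivity open, and they ask whether a variational criterion could remove the smoothing. We use a criterion of the latter kind. Under our conditions, every estimator of location, two-step or not, is matched to second order by a direct minimum-entropy estimator.

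The closest earlier work is that of Dalalyan, Golubev and Tsybakov [6]. For the shift of a symmetric periodic signal in Gaussian white noise, they showed that the second-order minimax risk over local Sobolev balls is Pinsker's risk for the derivative of the signal. See [5] for unknown smoothness and [9] for an earlier result on partial linear models. These results suggested the form of ours.

In the i.i.d. model (1), Mammen and Park [17] expand the risk of particular kernel estimators. Klaassen gives finite-sample limits to adaptation [12], and shows that efficient estimation requires a consistent estimator of the influence function [13]. More recent work concerns first-order efficiency [15, 16], finite-sample upper bounds [10], and rates that are optimal up to constant factors [22]. To our knowledge, neither an exact nonparametric second-order constant for (1) nor a sharp equivalence for general classes of densities was available.

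Section 2 defines the estimators. Section 3 states the results, and section 4 discusses their scope. The proofs are in the Appendix.

## 2 A minimum-entropy criterion without smoothing

### 2.1 Entropy of the symmetrized residuals

Let $e_i(\theta)=Y_i-\theta$. The symmetrized residual $\pm e_i(\theta)$ has the density

$$f^s_\theta(u)=\tfrac12\big[f(u+\theta-\bar\theta)+f(u-\theta+\bar\theta)\big].$$

Under the conditions of [23], its Shannon entropy is minimal at $\bar\theta$, with second derivative $I(f)$ there. When this entropy is finite, Gibbs' inequality gives

$$H(f_\theta^s)=\min_g\ \mathrm E\big[-\log g(e_1(\theta))\big], \tag{4}$$

the minimum being over symmetric densities $g$. The expectation in (4) can be estimated without smoothing.

### 2.2 Estimating the entropy by a mixture

We replace the minimum in (4) by a mixture, as in universal coding [1]. Let $\nu$ be a probability measure on a finite set of positive, continuous, symmetric densities. Define

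$$p_\nu(x)=\sum_g\nu(g)\prod_{i=1}^ng(x_i),\qquad \hat H_n(\theta)=-\frac1n\log p_\nu\big(e_1(\theta),\dots,e_n(\theta)\big). \tag{5}$$

The *minimum-entropy estimator* $\hat\theta_\nu$ is any measurable minimizer of $\hat H_n$ over $\Theta$.

By the chain rule, $\hat H_n(\theta)=-n^{-1}\sum_i\log\hat f_i^\theta(e_i(\theta))$, where $\hat f_i^\theta$ is the posterior mean density given $|e_1(\theta)|,\dots,|e_{i-1}(\theta)|$. Thus (5) is the criterion (10) of [23], with the leave-one-out kernel estimate replaced by a sequential mixture estimate.

Symmetry has an exact consequence here. Let $B(\nu)=\inf_{\hat\psi}\int R_n(\hat\psi,f)\,\nu(df)$ be the Bayes risk for the score. For $\nu$ supported on the class defined below, the Fisher information about $\theta$ in the model $p_\nu(y-\theta\mathbf 1)$ equals

$$n\Big[\int I(f)\,\nu(df)-B(\nu)\Big], \tag{6}$$

see Appendix A. This identity explains why (2) and (3) should agree.

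## 3 The price of adaptation

### 3.1 Assumptions on the density

Fix $A\ge1$ and $\alpha\in(0,1]$. We denote by $\mathcal F=\mathcal F(A,\alpha)$ the set of densities that satisfy the following.

**Conditions F**

**F0** $f$ is symmetric about zero, positive, and twice continuously differentiable.

**F1** $|\psi_f'(x)|\le A$ and $|\psi_f'(x)-\psi_f'(y)|\le A|x-y|^\alpha$ for all $x,y$.

**F2** $\int|x|^\alpha f(x)\,dx\le A$.

For suitable $A$ and $\alpha$ these conditions cover the normal, logistic, Student and Cauchy densities, and symmetric normal location mixtures with bounded means. Unimodality is not required. A *finite prior* is a probability measure on a finite subset of $\mathcal F$.

### 3.2 Three steps towards the equivalence

A) Given the absolute errors, the signs of the errors are independent and uniform, whatever $f$ is. Projecting an estimator of location on these signs produces an estimator of $\psi_f/I(f)$.

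B) For every finite prior $\nu$, the average information loss of $\hat\theta_\nu$ is at most $B(\nu)$ plus a remainder. Two facts keep the remainder small. A shift by $t$ changes the density of an absolute residual only at order $t^2$. Also, $I(f)$ is learned more accurately than $\psi_f$, down to the parametric rate.

C) A fixed-point argument turns inequalities that hold on average for every prior into inequalities that hold at every $f$ for one prior.

### 3.3 Main results

The first result does not need Conditions F.

**Theorem 1** *For every $n\ge1$ and every estimator $T$ there is a function $\hat\chi:\mathbb R^n\to\mathbb R$ such that, for every symmetric, absolutely continuous density $f$ with $I(f)<\infty$,*

$$n\sup_{\theta\in\Theta}\mathrm E_{\theta,f}(T-\theta)^2\ \ge\ \frac1J+\mathrm E_f\Big[\hat\chi(\varepsilon)-\frac{\psi_f(\varepsilon_n)}J\Big]^2,\qquad J=I(f)+\frac{4\pi^2}{nL^2}. \tag{7}$$

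*If $T$ is translation equivariant, (7) also holds with $J=I(f)$.*

The function $\hat\chi$ is explicit and does not depend on $f$. The next theorem shows that on $\mathcal F$ the extra term in (7) accounts for the whole price of adaptation.

**Theorem 2** *There are constants $C$ and $n_0$, depending only on $A$, $\alpha$ and $L$, such that the following holds for $n\ge n_0$ and $n^{-\alpha/200}\le\delta\le1$.*

*a) For every estimator $T$ there is a score estimator $\hat\psi$ such that*

$$R_n(\hat\psi,f)\le(1+\delta)D_n(T,f)+\frac C{\delta n}\qquad\text{for all }f\in\mathcal F. \tag{8}$$

*b) For every score estimator $\hat\psi$ there is a finite prior $\nu$ such that*

$$D_n(\hat\theta_\nu,f)\le(1+\delta)R_n(\hat\psi,f)+\frac C{\delta n}\qquad\text{for all }f\in\mathcal F. \tag{9}$$

Taking $\hat\psi=\psi_f$ shows that the loss is $O(1/n)$ when $f$ is known, so any larger unavoidable loss is due to adaptation. Both statements hold at all $f$ simultaneously. Hence a score estimator that adapts to unknown smoothness or shape within $\mathcal F$ passes this property on to $\hat\theta_\nu$.

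**Corollary 1** *In the setting of Theorem 2, with a possibly larger $C$:*

*i) for every estimator $T$ there is a finite prior $\nu$ with $D_n(\hat\theta_\nu,f)\le(1+\delta)^2D_n(T,f)+C/(\delta n)$ for all $f\in\mathcal F$;*

*ii) for arbitrary subsets $\mathcal S_n\subset\mathcal F$, let $r_n=\inf_{\hat\psi}\sup_{f\in\mathcal S_n}R_n(\hat\psi,f)$. If $nr_n\to\infty$, then*

$$\inf_T\sup_{f\in\mathcal S_n}D_n(T,f)\ \sim\ \inf_\nu\sup_{f\in\mathcal S_n}D_n(\hat\theta_\nu,f)\ \sim\ r_n;$$

*iii) there are finite priors $\nu_n$ with $\sup_{f\in\mathcal F}D_n(\hat\theta_{\nu_n},f)\le Cn^{-\alpha/50}$.*

Thus the estimators $\hat\theta_\nu$ form a complete class to second order, and some of them are adaptive uniformly over $\mathcal F$.

We now compute the price in a classical case. Let $f_0$ be an infinitely differentiable density satisfying Conditions F, let $a,Q>0$, and let $\beta\ge3$ be an integer. Let $\mathcal S$ be the set of symmetric densities $f\ge f_0/2$ such that $f-f_0$ belongs to the Sobolev space $H^\beta(\mathbb R)$, vanishes outside $[-a,a]$, and satisfies

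$$\int\frac{[(f-f_0)^{(\beta)}]^2}{f}\le Q.$$

**Theorem 3** *As $n\to\infty$, $\ \inf_T\sup_{f\in\mathcal S}D_n(T,f)\sim\Pi_n$, where*

$$\Pi_n=\frac13\big[(2\beta+1)Q\big]^{\frac3{2\beta+1}}\Big[\frac{a(\beta-1)}{\pi(\beta+2)\,n}\Big]^{\frac{2\beta-2}{2\beta+1}}. \tag{10}$$

*This value is attained asymptotically by a sequence of minimum-entropy estimators.*

The constant does not depend on $f_0$, and it is unbounded in $a$. Consequently, no estimator has loss $O(n^{-(2\beta-2)/(2\beta+1)})$ uniformly over the union of these classes for all $a>0$.

## 4 Conclusion and extensions

Under Conditions F, the second-order theory of Stein's problem reduces to the first-order theory of score estimation.

Normal mixtures give another illustration. Let $f$ be the density of $U+Z$, where $Z$ is standard normal and independent of $U$, and $U$ has an unknown symmetric law on a fixed bounded interval. Then $\psi_f(x)=x-\mathrm E[U\mid U+Z=x]$. Hence (3) is exactly the regret of the rule $x-\hat\psi(x)$ in the empirical Bayes problem of Robbins [19]. On this class Stein's problem and Robbins' problem have the same price, within the margins of Theorem 2.

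Several questions remain. The prior in (9) depends on $n$ and comes from a fixed-point theorem, and we give no efficient way to compute it. Our results concern the criterion (5), and we make no claim about the kernel criterion of [23]. Finally, we have treated neither regression models nor, beyond Theorem 1, scores that violate F1.

## Appendix

### Appendix A: notation, identities and inequalities

Until the proof of Theorem 3, the positive constants $c,C$ depend only on $A,\alpha,L$, and $C_r$ also depends on $r$. Except in Theorem 1, $n$ is large. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. All estimates are uniform in the finite prior $\nu$ and in the shift $t$, when there is one.

**The class $\mathcal F$.** By F1,

$$|\log f(x+s)-\log f(x)+s\psi_f(x)|\le As^2/2. \tag{11}$$

Integrating the resulting lower bound on $f(x+s)$, once in $x$ and once in $s$, gives

$$\mathrm E_f\,e^{s\psi_f(\varepsilon_1)}\le e^{As^2/2},\qquad f(x)\,e^{\psi_f(x)^2/(2A)}\le\sqrt{A/(2\pi)}. \tag{12}$$

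So $f$, $f'$, $(\sqrt f)'$ and $f''=(\psi_f^2-\psi_f')f$ are bounded by $C$.

Since $\psi_f(0)=0$, we have $|\psi_f(x)|\le A|x|$ and $|\log(f(x)/f(0))|\le Ax^2/2$. By F2, $f\ge c$ at some point of $[-C,C]$. It follows that $f\ge c$ on $[-L,L]$. Using $\int f''=0$ and $2f(0)\le\int|f'|\le I(f)^{1/2}$, we get

$$c\le I(f)=\mathrm E_f\,\psi_f'(\varepsilon_1)\le A. \tag{13}$$

The functions $f$ and $f'$ are uniformly bounded and Lipschitz. Their tails are uniformly small in $L^1$, by F2 and the Cauchy–Schwarz inequality. Hence $\mathcal F$ is totally bounded for

$$d(f,g)=\|f-g\|_{L^1}+\|f'-g'\|_{L^1}+|I(f)-I(g)|.$$

**Derivatives of the criterion.** Fix a finite prior $\nu$. For $x\in\mathbb R^n$, let $\langle\cdot\rangle_x$ denote the average over $g$ with weights proportional to $\nu(g)\prod_ig(x_i)$. These weights depend only on $|x|$. Write $P_x\phi=n^{-1}\sum_i\phi(x_i)$, and let $\Sigma(x)$ be the covariance matrix of $(\psi_g(x_i))_{i\le n}$ under $\langle\cdot\rangle_x$. Then

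$$w_i(x):=-\partial_i\log p_\nu(x)=\langle\psi_g(x_i)\rangle_x,\qquad \partial_jw_i(x)=1_{i=j}\langle\psi_g'(x_i)\rangle_x-\Sigma_{ij}(x). \tag{14}$$

Define

$$S(x)=\sum_iw_i(x),\qquad S_f(x)=\sum_i\psi_f(x_i),\qquad h(x)=\langle P_x\psi_g'\rangle_x,$$

$$q(x)=\frac{\mathbf 1^\top\Sigma(x)\mathbf 1}n,\qquad v(x)=\frac{\operatorname{tr}\Sigma(x)}n,$$

$$u(f,x)=\langle P_x(\psi_g-\psi_f)^2\rangle_x=v(x)+\frac1n\sum_i[w_i(x)-\psi_f(x_i)]^2.$$

The functions $h,v,u$ are invariant under permutations and sign changes of the coordinates. Moreover $|h|\le A$ and $0\le q\le nv\le nu$.

The function $\varphi(t)=\hat H_n(\bar\theta+t)=-n^{-1}\log p_\nu(\varepsilon-t\mathbf 1)$ satisfies

$$\varphi'(t)=-S(\varepsilon-t\mathbf 1)/n,\qquad\varphi''(t)=(h-q)(\varepsilon-t\mathbf 1). \tag{15}$$

**The Bayes model.** The symbols $\mathrm P$, $\mathrm E$ and $\|\cdot\|_r$ refer to the model where $f\sim\nu$ and, given $f$, the $\varepsilon_i$ are i.i.d. with density $f$. We write $I=I(f)$ and $B=B(\nu)$. An omitted argument is $\varepsilon$. Since $w_i=\mathrm E[\psi_f(\varepsilon_i)\mid\varepsilon]$, exchangeability gives

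$$B=\mathrm E[w_n-\psi_f(\varepsilon_n)]^2=\mathrm Ev=\tfrac12\mathrm Eu. \tag{16}$$

Given $(f,|\varepsilon|)$, the signs $\sigma_i$ of the errors are independent and uniform, and $w_i(\varepsilon)=\sigma_iw_i(|\varepsilon|)$. Cross terms therefore vanish, and

$$\mathrm E(S-S_f)^2=nB,\qquad \mathrm ES^2=n(\mathrm EI-B). \tag{17}$$

The second identity is (6). Finally, put

$$\gamma=\alpha/50,\qquad\tau^2=n^{-\gamma}B+1/n,\qquad \ell_n=n^{-1/2}\log n.$$

### Appendix B: five lemmas

Let $\mathcal G$ be the set of pairs $(f,x)$ such that $\max_i|\psi_f(x_i)|\le\log n$ and each of

$$u(f,x),\qquad|P_x\psi_f^2-I(f)|,\qquad|\langle P_x\psi_g^2\rangle_x-h(x)|$$

is at most $n^{-\gamma}$. This set is invariant under permutations and sign changes. The triangle inequality gives $|\langle P_x\psi_g^2\rangle_x^{1/2}-(P_x\psi_f^2)^{1/2}|\le u^{1/2}$, so

$$|h(x)-I(f)|\le Cn^{-\gamma/2}\quad\text{on }\mathcal G. \tag{18}$$

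**Lemma 1** *For every $r\ge1$,*

$$\|u\|_r\le C_rn^{-\alpha/48},\qquad\|P_\varepsilon\psi_f^2-I\|_r+\|\langle P_\varepsilon\psi_g^2\rangle_\varepsilon-h\|_r\le C_rn^{-1/2}.$$

*Consequently $\mathrm P\{(f,\varepsilon)\notin\mathcal G\}$ is negligible and $\mathrm Eu^2\le C\tau^2$.*

*Proof.* Given $(f,\varepsilon)$, draw $g$ from the posterior $\langle\cdot\rangle_\varepsilon$. We use the standard fact that $(g,\varepsilon)$ has the same law as $(f,\varepsilon)$. By (12) and (13), $P_\varepsilon\psi_f^2-I$ and $P_\varepsilon(\psi_g^2-\psi_g')$ are averages of conditionally i.i.d. centred variables with bounded moments. The Marcinkiewicz–Zygmund and Jensen inequalities give the second bound.

Let $\kappa$ be the uniform distance between the distribution functions of $f$ and $g$. Comparing both with the empirical distribution function of $\varepsilon$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\kappa\|_r\le C_rn^{-1/2}$. Since $f''-g''$ is bounded, the Landau–Kolmogorov inequality gives

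$$\|f-g\|_\infty+\|f'-g'\|_\infty\le C\kappa^{1/3}.$$

Now $f(\psi_f-\psi_g)=g'-f'+(g-f)\psi_g$. Let $N$ be the fraction of indices with $f(\varepsilon_i)<n^{-1/12}$. Treating these indices separately, we get

$$P_\varepsilon(\psi_f-\psi_g)^2\le C\kappa^{2/3}n^{1/6}P_\varepsilon(1+\psi_g^2)+N^{1/2}\big[P_\varepsilon(\psi_f-\psi_g)^4\big]^{1/2}.$$

Splitting at $|\varepsilon_1|=s^{-1/2}$ shows that $\mathrm P_f\{f(\varepsilon_1)<s\}\le As^{\alpha/2}+2s^{1/2}$. By Hoeffding's inequality, $\|N\|_r\le C_rn^{-\alpha/24}$. The bound on $u$ now follows from (12) and the Hölder and Jensen inequalities.

The last two claims follow from Markov's inequality with large $r$ and from (16). ■

**Lemma 2** $\ \mathrm E(h-I)^2\le C\tau^2$.

*Proof.* Put $\Delta=\sum_i[\partial_iw_i-w_i\psi_f(\varepsilon_i)]$. For a smooth, compactly supported vector field $w$, two integrations by parts give the classical identity

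$$\mathrm E_f\Delta^2=\mathrm E_f\sum_{i,j}\partial_iw_j\,\partial_jw_i+\mathrm E_f\sum_i\psi_f'(\varepsilon_i)w_i^2.$$

By truncation, mollification and Fatou's lemma, every $C^1$ field that is square integrable together with its derivatives satisfies

$$\mathrm E_f\Delta^2\le\mathrm E_f\sum_{i,j}(\partial_jw_i)^2+A\,\mathrm E_f\sum_iw_i^2.$$

We apply this to (14). Since $\sum_{i,j}\Sigma_{ij}^2\le(\operatorname{tr}\Sigma)^2$, Lemma 1 gives

$$\mathrm E\Delta^2\le3nA^2+2n^2\mathrm Ev^2\le Cn^2\tau^2. \tag{19}$$

By the definitions,

$$\frac\Delta n=h-v-\frac1n\sum_iw_i\psi_f(\varepsilon_i),\qquad u=\langle P_\varepsilon\psi_g^2\rangle_\varepsilon+P_\varepsilon\psi_f^2-\frac2n\sum_iw_i\psi_f(\varepsilon_i).$$

Eliminating the sum gives

$$h-I=\frac{2\Delta}n+(2v-u)+\big(\langle P_\varepsilon\psi_g^2\rangle_\varepsilon-h\big)+\big(P_\varepsilon\psi_f^2-I\big).$$

As $|2v-u|\le u$, the result follows from (19) and Lemma 1. ■

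**Lemma 3** *Let $|t|\le\ell_n$ and $X=\varepsilon-t\mathbf 1$.*

*i) For $G\ge0$ we have $\mathrm EG(f,|X|)\le C\|G(f,|\varepsilon|)\|_2$. In particular, $\mathrm P\{(f,X)\notin\mathcal G\}$ is negligible. If $0\le G\le C$, then*

$$\mathrm EG(f,|X|)\le2\,\mathrm EG(f,|\varepsilon|)+\text{a negligible term}. \tag{20}$$

*ii) On the event $(f,X)\in\mathcal G$, for every $r\ge1$,*

$$\mathrm E\big[q(X)^r\bigm|f,|X|\big]^{1/r}\le C_r(1+nt^2)\,v(X),\qquad\mathrm P\big\{tS(X)\ge0\bigm|f,|X|\big\}\le e^{-cnt^2}. \tag{21}$$

*Proof.* i) The density of the law of $(f,|X|)$ with respect to that of $(f,|\varepsilon|)$ is $Z=\prod_iz(\varepsilon_i)$, where

$$z(y)=\frac{f(y+t)+f(y-t)}{2f(y)}.$$

By (11), $z/\cosh(t\psi_f)$ lies between $e^{-At^2/2}$ and $e^{At^2/2}$. Given $f$, the variable $z(\varepsilon_1)-1$ is therefore centred with $L^r$ norm at most $C_rt^2$, by (12). Hence $\mathrm EZ^2\le(1+Ct^4)^n\le C$, which proves the first claim.

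Also $\log Z\le\sum_i[z(\varepsilon_i)-1]$, and this sum has $L^r$ norm at most $C_r\sqrt n\,\ell_n^2$. So $\mathrm P\{Z>2\}$ is negligible. By Cauchy–Schwarz, so is $\mathrm E[Z1_{Z>2}]$. This proves (20).

ii) Given $f$ and $y=|X|$, the signs $\sigma_i$ of the $X_i$ are independent, with means

$$m_i=\frac{f(y_i+t)-f(y_i-t)}{f(y_i+t)+f(y_i-t)}=-\tanh\big(t\psi_f(y_i)+O(t^2)\big).$$

On $\mathcal G$ we thus have $m_i=-t[\psi_f(y_i)+o(1)]$ uniformly in $i$, and $\sum_im_i^2\le Cnt^2$.

For fixed numbers $b_i$, the Hoeffding and Cauchy–Schwarz inequalities bound the conditional $L^r$ norm of $(\sum_i\sigma_ib_i)^2$ by $C_r(1+nt^2)\sum_ib_i^2$. Take $b_i=\psi_g(y_i)-w_i(y)$ and average over $g$ by Minkowski's inequality. This gives the first bound in (21).

On $\mathcal G$, both $\sum_iw_i(y)^2$ and $\sum_iw_i(y)\psi_f(y_i)$ equal $n(I+o(1))$. So $S(X)=\sum_i\sigma_iw_i(y)$ has conditional mean $-nt(I+o(1))$. Hoeffding's inequality gives the second bound. ■

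Let $c_1=\frac12\inf_{\mathcal F}I(f)$. Let $\Omega_\nu$ be the set of $\varepsilon$ for which

$$\varphi''(t)\ge c_1\ \text{ for }|t|\le\ell_n,\qquad\varphi(t)\ge\varphi(0)+1/n\ \text{ for }\ell_n\le|t|\le L.$$

**Lemma 4** *$\mathrm P\{\varepsilon\notin\Omega_\nu\}$ is negligible.*

*Proof.* Fix $|t|\le\ell_n$. By Lemma 3 and Markov's inequality, outside an event of negligible probability we have $(f,\varepsilon-t\mathbf 1)\in\mathcal G$ and $q(\varepsilon-t\mathbf 1)\le n^{-\gamma/2}$. Then $\varphi''(t)\ge3c_1/2$ by (15) and (18).

Next fix $\ell_n\le|t|\le L$. Let $c_2>0$ be a lower bound on $[-L,L]$ for all $f\in\mathcal F$, and put

$$E=\Big\{x:\Big|\sum_i\operatorname{sign}x_i\Big|\le c_2n\ell_n\Big\}.$$

We have $|\mathrm E_f\operatorname{sign}(\varepsilon_1-t)|\ge2c_2\ell_n$. By Hoeffding's inequality, $\mathrm P\{\varepsilon\notin E\}$ and $\mathrm P\{\varepsilon-t\mathbf 1\in E\}$ are negligible. Since $\varepsilon$ has density $p_\nu$,

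$$\mathrm P\{p_\nu(\varepsilon)\le e^2p_\nu(\varepsilon-t\mathbf 1)\}\le\mathrm P\{\varepsilon-t\mathbf 1\in E\}+e^2\,\mathrm P\{\varepsilon\notin E\}.$$

Thus $\varphi(t)>\varphi(0)+2/n$ outside an event of negligible probability.

It remains to make both statements uniform in $t$. Given $k$, F2 provides $K$ such that $\max_i|\varepsilon_i|\le n^K$ with probability $1-O(n^{-k})$. On this event $|\psi_g(\varepsilon_i-t)|\le A(n^K+L)$ for all $g\in\mathcal F$ and $|t|\le L$. The logarithmic derivatives in $t$ of the posterior weights are then bounded by a power of $n$. By (14), (15) and F1, so are the $\alpha$-Hölder constants of $\varphi$ and $\varphi''$ on $[-L,L]$. A union bound over a grid of polynomial size finishes the proof. ■

The last lemma uses the theorem of Knaster, Kuratowski and Mazurkiewicz [14]. Let $C_1,\dots,C_m$ be closed subsets of the simplex of probability vectors in $\mathbb R^m$. If every vector $\nu$ belongs to some $C_j$ with $\nu_j>0$, then $\bigcap_jC_j\ne\emptyset$.

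**Lemma 5** *Let $\rho(\nu,f)$ be a real function of a finite prior $\nu$ and of $f\in\mathcal F$. Suppose that it is Lipschitz in $f$ for $d$, uniformly in $\nu$. Suppose also that it is lower semicontinuous in $\nu$ on the simplex of priors carried by any given finite set. Let $b:\mathcal F\to(-\infty,\infty]$ be bounded below, with*

$$\int\rho(\nu,f)\,\nu(df)\le\int b\,d\nu\quad\text{for every finite prior }\nu.$$

*Then for every $\eta>0$ there is a finite prior $\nu$ with $\rho(\nu,f)\le b(f)+\eta$ for all $f\in\mathcal F$.*

*Proof.* By total boundedness, $\mathcal F$ has a finite partition on whose cells every function $\rho(\nu,\cdot)$ oscillates by at most $\eta/2$. In the $j$th cell choose $f_j$ such that $b(f_j)$ is at most the infimum of $b$ on that cell plus $\eta/2$.

In the simplex of priors on these points, the sets $C_j=\{\nu:\rho(\nu,f_j)\le b(f_j)\}$ are closed. By hypothesis, each $\nu$ belongs to some $C_j$ with $\nu(f_j)>0$. Any $\nu\in\bigcap_jC_j$ has the required property. ■

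### Appendix C: proofs of the main results

**Proof of Theorem 1.** Let $\theta_0$ be the midpoint of $\Theta$, and let $\lambda(\theta)=(2/L)\cos^2(\pi(\theta-\theta_0)/L)$ on $\Theta$. This density has Fisher information $4\pi^2/L^2$. For $y\in[0,\infty)^n$ define

$$a_i(y)=2^{-n}\sum_{\sigma\in\{-1,1\}^n}\sigma_i\int_\Theta\big[T(\theta+\sigma_1y_1,\dots,\theta+\sigma_ny_n)-\theta\big]\lambda(\theta)\,d\theta,$$

with $a_i(y)=0$ if one of the integrals is not absolutely convergent. Put

$$\chi_i(x)=n\operatorname{sign}(x_i)\,a_i(|x|),\qquad\hat\chi(x)=\frac1n\sum_i\chi_i(x^{(i)}),$$

where $x^{(i)}$ is $x$ with coordinates $i$ and $n$ exchanged.

Fix $f$ for which the left side of (7) is finite. In this proof, expectations refer to this $f$ and to $\theta\sim\lambda$ independent of $\varepsilon$. Put

$$V=T(\theta\mathbf 1+\varepsilon)-\theta,\qquad U=S_f(\varepsilon)+\lambda'(\theta)/\lambda(\theta).$$

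Then $\mathrm EU^2=nJ$. The joint density $\lambda(\theta)\prod_if(y_i-\theta)$ is absolutely continuous in $\theta$, has logarithmic derivative $U$, and vanishes at the ends of $\Theta$. Integration by parts, as in the van Trees inequality [8], gives $\mathrm E[VU]=1$. Therefore

$$\mathrm EV^2=\frac1{nJ}+\mathrm E\Big(V-\frac U{nJ}\Big)^2. \tag{22}$$

Given $|\varepsilon|$, the signs $\sigma_i$ of the errors are orthonormal, and

$$\mathrm E\big[V\sigma_i\bigm||\varepsilon|\big]=a_i(|\varepsilon|),\qquad\mathrm E\big[U\sigma_i\bigm||\varepsilon|\big]=\psi_f(|\varepsilon_i|).$$

Bessel's inequality, followed by exchangeability and convexity, yields

$$n\,\mathrm E\Big(V-\frac U{nJ}\Big)^2\ge\frac1n\sum_i\mathrm E\Big[\chi_i(\varepsilon)-\frac{\psi_f(\varepsilon_i)}J\Big]^2\ge\mathrm E\Big[\hat\chi(\varepsilon)-\frac{\psi_f(\varepsilon_n)}J\Big]^2.$$

This proves (7).

If $T$ is equivariant, then $V=T(\varepsilon)$ is independent of $\theta$, so $\mathrm E[VS_f]=1$. The argument then applies with $U=S_f$ and $J=I(f)$. We record (22) in this case as

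$$nI(f)^2\,\mathrm E_fT(\varepsilon)^2-I(f)=\frac1n\mathrm E_f\big[nI(f)T(\varepsilon)-S_f(\varepsilon)\big]^2. \tag{23}$$

■

**Proof of Theorem 2.** We prove (9) in points 1) to 3), and (8) in point 4).

*1) A bound on the error of $\hat\theta_\nu$.* On $\Omega_\nu$, the function $\varphi$ has a unique minimizer $\hat t$ on $[-L,L]$, and $|\hat t|<\ell_n$. The interval $\Theta-\bar\theta\subset[-L,L]$ contains $0$, so every minimizer of $\varphi$ on it lies in $(-\ell_n,\ell_n)$. By strict convexity, that minimizer is the projection of $\hat t$ on $\Theta-\bar\theta$. Hence, for every $\bar\theta\in\Theta$,

$$(\hat\theta_\nu-\bar\theta)^2\le\Lambda_\nu(\varepsilon):=\hat t^{\,2}1_{\Omega_\nu}+L^21_{\Omega_\nu^c}.$$

It follows that

$$D_n(\hat\theta_\nu,f)\le\rho(\nu,f):=nI(f)^2\,\mathrm E_f\Lambda_\nu-I(f).$$

Since $0\le\Lambda_\nu\le L^2$, the function $\rho$ is Lipschitz in $f$, uniformly in $\nu$ for fixed $n$.

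Fix $\varepsilon$ and let $\nu$ vary in a finite simplex. The functions $\varphi$ and $\varphi''$ are jointly continuous in $(\nu,t)$. So the set $\{\nu:\varepsilon\in\Omega_\nu\}$ is closed, and $\hat t$ is continuous on it by uniqueness. Thus $\Lambda_\nu(\varepsilon)$ is lower semicontinuous in $\nu$. By Fatou's lemma, so is $\rho$.

*2) The average of $\rho$.* On $\Omega_\nu$ we have $\varphi'(\hat t)=0$, so (15) gives

$$I\hat t-S/n=\int_0^{\hat t}[I-\varphi''(t)]\,dt.$$

If $t$ lies between $0$ and $\hat t$, convexity implies $tS(\varepsilon-t\mathbf 1)\ge0$. By Minkowski's inequality,

$$\big\|(I\hat t-S/n)1_{\Omega_\nu}\big\|_2\le\int_{-\ell_n}^{\ell_n}\|\Xi_t\|_2\,dt,\qquad\Xi_t=[I-\varphi''(t)]\,1_{tS(\varepsilon-t\mathbf 1)\ge0}.$$

Fix $t$ and put $X=\varepsilon-t\mathbf 1$. On the event $(f,X)\in\mathcal G$, the conditional Cauchy–Schwarz inequality and (21) give

$$\mathrm E\big[\Xi_t^2\bigm|f,|X|\big]\le Ce^{-cnt^2}\big[(I-h(X))^2+v(X)^2\big].$$

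Here the factor $(1+nt^2)^2$ has been absorbed by decreasing $c$. The last bracket is bounded on $\mathcal G$. By (20) and Lemmas 1 and 2, its expectation on this event is at most $C\tau^2$.

The complementary event contributes a negligible amount. Indeed $|\Xi_t|\le2A+nv(X)$, and $v(X)$ has bounded moments by Lemmas 1 and 3. Since $\tau^2\ge1/n$, integration in $t$ gives

$$\big\|(I\hat t-S/n)1_{\Omega_\nu}\big\|_2\le C\tau/\sqrt n. \tag{24}$$

To use (23) we need an equivariant version of $\hat t$. Let $M$ be the order statistic of rank $\lceil n/2\rceil$ of $\varepsilon$. Let $\tilde T(\varepsilon)$ be the smallest minimizer of $\varphi$ on $[M-L/2,M+L/2]$. This statistic is equivariant, and it equals $\hat t$ on $\Omega_\nu\cap\{|M|\le L/4\}$.

The complement of this event has negligible probability, by Lemma 4 and Hoeffding's inequality. Also $\mathrm P_f\{|M|>y\}\le2(4Ay^{-\alpha})^{n/2}$, so $\mathrm E_f\tilde T^4\le C$. Hence $\mathrm E|\Lambda_\nu-\tilde T^2|$ is negligible. Since $\|S/n\|_4\le C$, (24) also gives $\|I\tilde T-S/n\|_2\le C\tau/\sqrt n$.

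By (23) and (17), up to a negligible term,

$$\int\rho(\nu,f)\,\nu(df)=\frac1n\big\|(nI\tilde T-S)+(S-S_f)\big\|_2^2\le\big(\sqrt B+C\tau\big)^2.$$

Now $\tau\le n^{-\gamma/2}\sqrt B+n^{-1/2}$ and $\delta\ge n^{-\gamma/4}$. For large $n$ we conclude that

$$\int\rho(\nu,f)\,\nu(df)\le(1+\delta)B(\nu)+\frac C{\delta n}\quad\text{for every finite prior }\nu. \tag{25}$$

*3) Proof of (9).* Every score estimator satisfies $B(\nu)\le\int R_n(\hat\psi,f)\,\nu(df)$. By (25), Lemma 5 applies with $b(f)=(1+\delta)R_n(\hat\psi,f)+C/(\delta n)$ and $\eta=1/n$. This gives (9).

*4) Proof of (8).* Let $\hat\chi$ be given by Theorem 1. Since $I^2(1/I-1/J)\le J-I$, (7) implies

$$I(f)^2\,\mathrm E_f\big[\hat\chi-\psi_f(\varepsilon_n)/J\big]^2\le D^*(f):=D_n(T,f)+\frac{4\pi^2}{nL^2}.$$

In particular $D^*\ge0$.

Write $[z]_n$ for the projection of $z$ on $[-n,n]$. For a finite prior $\nu$, consider the score estimator $[h\hat\chi]_n$. The complement of $\mathcal G$ contributes a negligible amount to its Bayes risk. On $\mathcal G$,

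$$\big|[h\hat\chi]_n-\psi_f(\varepsilon_n)\big|\le|h|\,\big|\hat\chi-\psi_f(\varepsilon_n)/J\big|+|h-J|\,|\psi_f(\varepsilon_n)|/J.$$

In the first term, $|h|\le(1+Cn^{-\gamma/2})I$ by (18). For the second, exchangeability and Lemma 2 give

$$\mathrm E\big[(h-J)^2\psi_f(\varepsilon_n)^21_{\mathcal G}\big]=\mathrm E\big[(h-J)^2(P_\varepsilon\psi_f^2)1_{\mathcal G}\big]\le C\tau^2.$$

Hence

$$\sqrt B\le(1+Cn^{-\gamma/2})\Big(\int D^*d\nu\Big)^{1/2}+Cn^{-\gamma/2}\sqrt B+Cn^{-1/2}.$$

Absorbing the middle term and squaring, we obtain

$$B(\nu)\le(1+\delta)\int D_n(T,f)\,\nu(df)+\frac C{\delta n}. \tag{26}$$

Now put $\tilde\rho(\nu,f)=R_n([w_n]_n,f)$, where $w_n$ depends on $\nu$ through (14). This function is continuous in $\nu$ by dominated convergence. It is Lipschitz in $f$, uniformly in $\nu$, because

$$\tilde\rho(\nu,f)=\mathrm E_f[w_n]_n^2+2\int[w_n(x)]_n\,f'(x_n)\prod_{i<n}f(x_i)\,dx+I(f).$$

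By (12) and (16), its $\nu$-average is at most $B(\nu)$ plus a negligible term. So (26) and Lemma 5, with $\eta=1/n$, give (8). ■

**Proof of Corollary 1.** For i), apply (8) and then (9). For ii), take suprema in (8) and (9), let $n\to\infty$ with $\delta$ fixed, and then let $\delta\to0$. For iii), Lemma 1 and (16) give $B(\nu)\le Cn^{-\gamma}$ for every $\nu$. Apply (25) with $\delta=1$, and then Lemma 5 with $b$ constant and $\eta=1/n$. ■

**Proof of Theorem 3.** Constants may now depend on $f_0,a,\beta,Q$. We fix a small $\eta>0$. The $O$ and $o$ terms may depend on $\eta$, but the constant $C$ in expressions $C\eta$ does not.

For $f\in\mathcal S$, Cauchy–Schwarz gives $\int|(f-f_0)^{(\beta)}|\le\sqrt Q$. So $f$ is uniformly bounded, and therefore $f-f_0$ is bounded in $H^\beta$. Its second derivative is then bounded and $\frac12$-Hölder, uniformly over $\mathcal S$. As $f\ge f_0/2$, we have $\mathcal S\subset\mathcal F(A,\alpha)$ for some $A,\alpha$.

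Since $n\Pi_n\to\infty$, Corollary 1 ii) reduces the theorem to

$$\inf_{\hat\psi}\sup_{f\in\mathcal S}R_n(\hat\psi,f)\sim\Pi_n.$$

We follow Pinsker's method [18, 7], with the van Trees form of the lower bound [2]. Let $\lambda_*(\omega)=(1-|\omega|^{\beta-1})_+$, and define $W\asymp n^{1/(2\beta+1)}$ by

$$QW^{2-2\beta}=\frac{aW^3}{\pi n}\int_0^1\omega^2\lambda_*(1-\lambda_*)\,d\omega=\frac{aW^3}{\pi n}\,\frac{\beta-1}{(\beta+2)(2\beta+1)}. \tag{27}$$

Direct calculation gives

$$\Pi_n=\frac{aW^3}{\pi n}\int_0^1\omega^2\lambda_*\,d\omega. \tag{28}$$

*1) Upper bound.* Choose an even function $\lambda\in C_c^\infty(\mathbb R)$, equal to $1$ near $0$, such that

$$\lambda_*\le\lambda\le1,\qquad\int_0^\infty\omega^2\lambda^2\le\int_0^1\omega^2\lambda_*^2+\eta.$$

Let $K$ have Fourier transform $\lambda$, and put $K_W(x)=WK(Wx)$. Let $P^s$ be the empirical measure of $\pm\varepsilon_1,\dots,\pm\varepsilon_{n-1}$. Define

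$$\hat f=f_0+K_W*(P^s-f_0),\qquad\tilde f=\max(\hat f,f_0/2).$$

Take $\hat\psi=-\hat f'/\tilde f$ on $[-a,a]$, and $\hat\psi=\psi_{f_0}=\psi_f$ elsewhere. On $[-a,a]$,

$$\hat\psi-\psi_f=\frac{f'-\hat f'+\psi_f(f-\tilde f)}{\tilde f},\qquad|\tilde f-f|\le|\hat f-f|.$$

Since $|1-\lambda(\omega)|=O(|\omega|^\beta)$, we have $\mathrm E_f\int_{-a}^a(\hat f-f)^2=O(W/n+W^{-2\beta})=o(\Pi_n)$. The pointwise bias of $\hat f$ is $O(1/W)$. By Hoeffding's inequality, $\mathrm P_f\{|\hat f(x)-f(x)|>\eta\}$ is therefore negligible, uniformly in $x$ and $f$. Also $|\hat f'|=O(W^2)$. It follows that

$$R_n(\hat\psi,f)\le(1+C\eta)\,\mathrm E_f\int_{-a}^a\frac{(\hat f'-f')^2}f+o(\Pi_n). \tag{29}$$

For the variance, symmetry gives

$$2(n-1)\operatorname{Var}_f\hat f'(x)\le\mathrm E_fK_W'(x-\varepsilon_1)^2+\mathrm E_f\big[K_W'(x-\varepsilon_1)K_W'(x+\varepsilon_1)\big].$$

The first term is $W^3(f(x)+o(1))\int K'^2$, and $\int K'^2=\pi^{-1}\int_0^\infty\omega^2\lambda^2$. The second term has $L^1(dx)$ norm $O(W^2)$. So the variance contributes at most

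$$(1+o(1))\frac{aW^3}{\pi n}\int_0^\infty\omega^2\lambda^2$$

to the integral in (29).

For the bias, let $G$ have Fourier transform $(\lambda(\omega)-1)/(\mathrm i\omega)^{\beta-1}$, and put $G_W(x)=WG(Wx)$. This transform is smooth, has modulus at most $1$, and is integrable together with all its derivatives. Hence convolution with $G_W$ is a contraction of $L^2$, and $\int|xG(x)|\,dx<\infty$. With $z=(f-f_0)^{(\beta)}/\sqrt f$, we have $\int z^2\le Q$ and

$$\mathrm E_f\hat f'-f'=W^{1-\beta}\,G_W*(\sqrt f\,z).$$

Since $\sqrt f$ is Lipschitz, Young's inequality gives

$$\big\|G_W*(\sqrt f\,z)-\sqrt f\,(G_W*z)\big\|_{L^2}=O(1/W).$$

The bias thus contributes at most $(Q+o(1))W^{2-2\beta}$. By (27) and (28), $\sup_{\mathcal S}R_n\le(1+C\eta+o(1))\Pi_n$.

*2) Lower bound.* Choose an even $\zeta\in C_c^\infty(-a,a)$ with $0\le\zeta\le1$ and $\int\zeta\ge2a(1-\eta)$. For the frequencies $\omega_k=\pi k/a$ in $[\eta W,W)$, put

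$$\phi_k(x)=a^{-1/2}\sin\omega_kx,\qquad g_k=\omega_k^{-1}\big(\zeta\sqrt{f_0}\,\phi_k\big)',\qquad f_z=f_0+\sum_kz_kg_k.$$

The $g_k$ are even and have integral zero. Let $z_k=s_k\xi_k$, where

$$s_k^2=n^{-1}\big[(W/\omega_k)^{\beta-1}-1\big].$$

The $\xi_k$ are i.i.d. with a smooth, compactly supported density, second moment at most $1-\eta$, and Fisher information at most $1+2\eta$. Such a density is obtained by smoothly truncating a normal one.

For every value of $z$ we have $\|f_z-f_0\|_{C^2}=O(W^3/\sqrt n)=o(1)$, because $\beta\ge3$. So $f_z$ is a symmetric density and $f_z/f_0\to1$ uniformly. Leibniz's rule and orthogonality on $[-a,a]$ give

$$\int\frac{[(f_z-f_0)^{(\beta)}]^2}{f_z}\le\sum_kz_k^2\omega_k^{2\beta}+o(1).$$

By (27), the sum has mean at most $(1-\eta)Q+o(1)$. It has $O(W)$ independent terms, each of size $O(1/W)$. By Hoeffding's inequality, the probability that $f_z\notin\mathcal S$ is negligible.

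All the scores involved are uniformly bounded on $[-a,a]$. We may therefore truncate $\hat\psi$ at their bound and count only the loss on $[-a,a]$. Up to a negligible term, the minimax risk is then at least the Bayes risk for this prior and this loss.

Put $\mu_k(z)=\int_{-a}^a\psi_{f_z}\sqrt{f_0}\,\phi_k$, and define $\hat\mu_k$ from $\hat\psi$ in the same way. By Bessel's inequality, the loss is at least $(1-o(1))\sum_k(\hat\mu_k-\mu_k)^2$. Uniformly in $k$ and $z$,

$$\frac{\partial\mu_k}{\partial z_k}=-\int_{-a}^a\Big(\frac{g_k}{f_z}\Big)'\sqrt{f_0}\,\phi_k=\omega_k\Big[\frac1{2a}\int\zeta+o(1)\Big],\qquad\int\frac{g_k^2}{f_z}\le1+o(1).$$

The van Trees inequality [8] bounds the Bayes risk for $\mu_k$ from below by the squared mean of $\partial\mu_k/\partial z_k$, divided by the sum of the mean sample information and the prior information about $z_k$. This gives

$$\mathrm E(\hat\mu_k-\mu_k)^2\ge\frac{(1-\eta-o(1))^2\,\omega_k^2}{n(1+o(1))+(1+2\eta)/s_k^2}\ge(1-C\eta-o(1))\,\frac{\omega_k^2\,\lambda_*(\omega_k/W)}n.$$

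Summing over $k$ and using (28), we find that the minimax risk is at least $(1-C\eta-o(1))\Pi_n$. Letting $\eta\to0$ in both bounds completes the proof. ■
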